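# Error-free multiple testing under stationary dependence: a sharp spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Bhandari study a normal scale mixture in which both the errors and the means are correlated, and they make the type II error small by letting the signal variance grow. We ask whether dependence alone can settle every hypothesis while that variance stays fixed. We allow arbitrary stationary correlations, assuming only that the spectrum of the means is not purely singular. The answer is governed by an explicit number $d$, built from the proportion of signals and the supports of the two spectral densities. If $d<1$, the data determine every hypothesis almost surely, however weak the signals are. If $d>1$, they determine none, however strong the signals are. Both behaviours occur at $d=1$. With three or more variance groups there is an intermediate phase, in which exactly one group can be identified.

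## 1 Introduction:

Multiple testing theory usually takes some wrong decisions to be unavoidable, and tries to control or minimise their number. Benjamini & Hochberg (1995) control the false discovery rate. Bogdan et al. (2011) find the asymptotic Bayes risk in a sparse normal scale mixture with independent coordinates. Sun & Cai (2009) and Hall & Jin (2010) show that dependence can improve inference. Roy & Bhandari (2022) and Ghosh & Chakrabarti (2026) extend Bayes optimality to equicorrelated and one-factor statistics, where dependence changes the leading constant of the risk.

Our starting point is Roy & Bhandari (2020), whose model is unusual in that the prior on the means is correlated too. They ask whether the hidden indicators can be retrieved from the data. Under equicorrelation they obtain a type II error of order $1/\tau$ as the signal scale $\tau$ grows. We keep their covariance structure, allow any stationary correlations, hold $\tau$ fixed, and ask when the indicators can be retrieved exactly. Result 4.1 gives the threshold. One of its mechanisms comes from the correlation of the prior and needs no sparsity at all.

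The closest earlier work lies outside testing. Wu & Verdú (2010), Donoho et al. (2013) and Stotz et al. (2017) justify dimension counts for recovering or separating random signals, using generic or specially designed measurement matrices. Here no matrix can be chosen, since the covariances are fixed. For samples at known positions, Tulino et al. (2007) study randomly thinned Toeplitz matrices, including the high signal-to-noise regime. Olevskii & Ulanovskii (2008) and Bertolini et al. (2026) construct sets of integers that determine every sequence whose spectrum has smaller measure than their density. In our problem the positions of the groups are the unknowns.

Section 3 describes the exact linear relations that the data satisfy given the labels, and shows that the data reveal these relations. Section 4 states the threshold, Section 5 gives examples, and Section 6 contains the proofs.

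## 2 Model specification & description of the problem:

### 2.1 Model specification:

We allow $m\ge2$ groups and make the following assumptions.

1. The sequences $(\epsilon_j)_{j\in\mathbb Z}$ and $(\theta_j)_{j\in\mathbb Z}$ are real, centred, stationary and Gaussian with unit variance. Their spectral measures on $[0,1)$ are $F_1$ and $F_2$.
2. The labels $\eta_j\in\{0,\dots,m-1\}$ are i.i.d. with $P(\eta_j=a)=p_a>0$. The sequences $\epsilon,\theta,\eta$ are independent.
3. For $\sigma_\epsilon>0$ and distinct scales $s_0,\dots,s_{m-1}\ge0$, we observe
$$X_j=\sigma_\epsilon\epsilon_j+s_{\eta_j}\theta_j .$$

Given $\eta$, the covariance of $X$ is $\sigma_\epsilon^2\Sigma_1+D\Sigma_2D$, where $\Sigma_1,\Sigma_2$ are the correlation matrices of $\epsilon,\theta$ and $D=\operatorname{diag}(s_{\eta_j})$. The *two-group model* has $m=2$, $p_1=p$, $s_0=\sigma_0$ and $s_1=\sqrt{\sigma_0^2+\tau^2}$. Equicorrelation $\rho_k\ge0$ means that $F_k$ is an atom of mass $\rho_k$ at $0$ plus $(1-\rho_k)\,dx$.

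Let $f_k$ be the density of the absolutely continuous part of $F_k$, and let $B_k=\{f_k>0\}$. We write $|\cdot|$ for Lebesgue measure and **assume $|B_2|>0$**. Under equicorrelation this says $\rho_2<1$.

Group $a$ occupies the sites $\Lambda_a=\{j:\eta_j=a\}$. There we see the process $\sigma_\epsilon\epsilon+s_a\theta$, whose spectral density is positive on
$$S_a=\begin{cases}B_1\cup B_2&\text{if }s_a>0,\\ B_1&\text{if }s_a=0.\end{cases}$$
Define
$$d_*=|B_1|+|B_2|,\qquad d_a=|S_a|+1-p_a,\qquad d=\min\{d_*,d_0,\dots,d_{m-1}\}.\tag{2.1}$$

These numbers count the real parameters per site in different descriptions of $X$. Describing $\epsilon$ and $\theta$ costs $d_*$. Describing the process of group $a$ and listing all other observations costs $d_a$.

If $a\ne a'$, then $|S_a|+|S_{a'}|\ge d_*$ and $p_a+p_{a'}\le1$. Hence
$$d_a+d_{a'}\ge d_*+1.\tag{2.2}$$

### 2.2 Description of the problem:

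All parameters are known and fixed. Call a function of $\eta$ *recoverable* if it is almost surely equal to a measurable function of $X=(X_j)_{j\in\mathbb Z}$. Our question is:

> For which correlations, proportions and scales are the labels recoverable?

This also has a meaning for finite samples. Let $R_n$ be the smallest expected proportion of wrong labels among rules based on $X_1,\dots,X_n$, and put
$$R_\infty=\mathbb E\big[1-\max_aP(\eta_0=a\mid X)\big].$$
Let $R^{(r)}$ be the smallest error probability for $\eta_0$ based on $X_{-r},\dots,X_r$. Stationarity gives $R_\infty\le R_n\le R^{(r)}+2r/n$, and martingale convergence gives $R^{(r)}\to R_\infty$. So $R_n\to R_\infty$, and $\eta$ is recoverable exactly when $R_n\to0$.

## 3 Linear checks through a dimension count:

For $u\in\ell^2(\mathbb Z)$ write $\hat u(x)=\sum_ju_je^{2\pi ijx}$. All sequence spaces are complex. The space of *checks* of a labelling $\eta$ is
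$$\mathcal A(\eta)=\{u\in\ell^2:\ \hat u=0\text{ a.e. on }B_1,\quad \widehat{Du}=0\text{ a.e. on }B_2\}.$$
When $F_1,F_2$ have bounded densities and no singular parts, these are the $u$ for which $\sum_ju_jX_j=0$ almost surely given $\eta$.

We measure such spaces by their Murray–von Neumann dimension; see Lück (2002). Lyons (2003) and S. Ghosh (2015) use related ideas for random systems of exponentials.

Let $V$ be a finite-dimensional Hilbert space. A random operator is *equivariant* if it is a measurable function of an underlying stationary sequence, and shifting that sequence conjugates the operator by the shift. For a closed subspace $\mathcal H\subset\ell^2(\mathbb Z;V)$ with equivariant projection $P_{\mathcal H}$, put
$$\operatorname{Dim}\mathcal H=\mathbb E\operatorname{tr}(P_{\mathcal H})_{00}.$$

**Result 3.1.** *Let $U(x)$, $x\in[0,1)$, be a measurable family of subspaces of $V$, and let $L_j$, $j\in\mathbb Z$, be i.i.d. random subspaces of $V$. Suppose both take finitely many values. In $\ell^2(\mathbb Z;V)$ put*
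$$\mathcal P=\{G:\hat G(x)\in U(x)\text{ a.e.}\},\qquad \mathcal L=\{G:G_j\in L_j\text{ for all }j\}.$$
*Then $\operatorname{Dim}(\mathcal P\cap\mathcal L)=\max_W\chi(W)$, where $W$ ranges over the subspaces of $V$ and*
$$\chi(W)=\int_0^1\dim(U(x)\cap W)\,dx+\mathbb E\dim(L_0\cap W)-\dim W.$$

We use this formula to find the sites through which a check passes. For each group put
$$\alpha_a=\min\{d_*,d_a\},\qquad \beta_a=\min\Big\{1,\ \min_{a'\ne a}d_{a'}\Big\}.$$
Call group $a$ *rigid* if $\alpha_a<\beta_a$, and *free* if $\alpha_a>\beta_a$.

**Result 3.2.**

1. $\operatorname{Dim}\mathcal A(\eta)=\max\{0,1-d\}$.
2. *If $a$ is rigid, then almost surely every $j\in\Lambda_a$ has a check $u$ with $u_j\ne0$.*
3. *If $a$ is free, then almost surely $\operatorname{Var}\big(X_j\mid\eta,(X_i)_{i\ne j}\big)>0$ for every $j\in\Lambda_a$.*

So far the labels have been treated as known. To remove that knowledge, draw $\eta'$ from the posterior law of $\eta$ given $X$, conditionally independently of $\eta$. The triple $(\eta,\eta',X)$ is stationary, and its law is symmetric in $\eta$ and $\eta'$. A function of the labels is recoverable if it almost surely takes the same value at $\eta$ and $\eta'$. Let
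$$H_n=H(\eta'_1,\dots,\eta'_n\mid\eta_1,\dots,\eta_n)$$
denote conditional Shannon entropy, with natural logarithms.

**Result 3.3.**

1. *Almost surely $\mathcal A(\eta')=\mathcal A(\eta)$.*
2. *If $H_n=o(n)$, then almost surely $\eta'=\eta$.*

The second part is needed because different labellings can have the same checks. For example, when $m=2$ and $B_1=B_2$, exchanging the two groups leaves $\mathcal A$ unchanged.

## 4 Using the checks to attain error-free testing:

**Result 4.1.** *Let $d$ be given by (2.1).*

1. *If $d>1$, then almost surely every group has positive posterior probability at every site.*
2. *If $d<1$ and $d=d_a$ for some group $a$, then that group is unique and $\Lambda_a$ is recoverable. If moreover $d_a<d_*$, then almost surely every other group has positive posterior probability at every site outside $\Lambda_a$.*
3. *If $d<1$ and $d_*<d_a$ for all $a$, then $\eta$ is recoverable.*

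*The positivity statements remain true if the labels of all other sites are revealed along with $X$.*

With two groups, recovering one recovers both. This answers the question for the model of Roy & Bhandari (2020).

**Corollary 4.1.1.** *In the two-group model,*
$$d=\min\big\{\,|B_1|+|B_2|,\ \ |S_0|+p,\ \ |B_1\cup B_2|+1-p\,\big\}.$$
*If $d<1$, then for every $\tau>0$ some rule based on $X$ almost surely decides all hypotheses correctly, and $R_n\to0$. If $d>1$, then for every $\tau>0$ we have $0<P(\eta_j=1\mid X)<1$ almost surely for all $j$, and $\inf_nR_n>0$.*

On the boundary, the supports of the spectral densities no longer decide the matter.

**Result 4.2.** *In the two-group model fix $p$, $\sigma_\epsilon$, $\sigma_0>0$ and $\tau>0$, and let $F_1$ be the unit mass at $0$. There are two choices of $F_2$, each with an almost everywhere positive density and hence with $d=1$, such that $\eta$ is recoverable under one and no label is recoverable under the other.*

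**Remarks:**

1. The threshold does not involve $\tau$, the sizes of $f_1,f_2$, or the singular parts of the spectra. The common factors of the equicorrelated model are such singular parts.
2. Perfect predictability of $\epsilon$ and $\theta$ is not enough. If both densities are positive almost everywhere then $d>1$, even when $\int\log f_k=-\infty$.
3. The assumption $|B_2|>0$ cannot simply be dropped. Take $\rho_1=\rho_2=1$ and $p=1/2$, so that $d=0$. The data take two values, which have a nondegenerate joint normal law. Both ways of assigning these values to the groups have positive posterior probability.
4. We give neither a rate for $R_n$ nor an efficient algorithm. For $m\ge3$ and the tie $d_a=d_*<1$, we make no claim about the groups other than $a$.

## 5 Examples:

The table applies Corollary 4.1.1. Each entry holds for every $\tau>0$.

| Dependence | All hypotheses determined | None determined |
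|---|---|---|
| Equicorrelation, $0\le\rho_1,\rho_2<1$ | never | always |
| $\sigma_0=0$ and $\lvert B_2\rvert=1$ | $p<1-\lvert B_1\rvert$ | $p>1-\lvert B_1\rvert$ |
| $B_1=B_2$, of measure $b$ | $b<\max(p,1-p)$ | $b>\max(p,1-p)$ |
| $\lvert B_1\rvert+\lvert B_2\rvert<1$ | every $p$ | never |

The second row is the count familiar from sparse recovery. The last row needs a correlated prior, and it cannot be seen by studying one group at a time. To illustrate, take $\sigma_0>0$ and $p=1/2$.

- If $B_1,B_2$ are disjoint and each has measure $0.45$, then $d_0=d_1=1.4$ and $d_*=0.9$. Every hypothesis is determined.
- If both sets are replaced by their union, then $S_0$ and $S_1$ do not change, but $d=1.4$. No hypothesis is determined.

For three groups, take proportions $(0.8,0.1,0.1)$ and $B_1=B_2$ of measure $b$. Then $d=\min\{2b,\,b+0.2\}$. All groups are recoverable for $b<0.2$, only the largest for $0.2<b<0.8$, and none for $b>0.8$.

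## 6 Proofs:

The closed subspaces below are built from kernels, closed ranges and intersections, so their projections are measurable. We use two standard properties of dimension.

**(D1)** If $\mathcal H\subset\mathcal H'$, then $\operatorname{Dim}\mathcal H\le\operatorname{Dim}\mathcal H'$, with equality only if the spaces coincide almost surely.

**(D2)** For a bounded equivariant operator $A$,
$$\operatorname{Dim}\mathcal H=\operatorname{Dim}(\mathcal H\cap\ker A)+\operatorname{Dim}\overline{A\mathcal H}.$$

For (D1), a projection with zero diagonal is zero. For (D2), let $Z$ be the partial isometry in the polar decomposition of $AP_{\mathcal H}$. Stationarity gives $\sum_j\mathbb E\|Z_{j0}\|_{HS}^2=\sum_j\mathbb E\|Z_{0j}\|_{HS}^2$, so its initial and final spaces have equal dimension.

Applying (D2) to the projection onto $\mathcal H'^{\perp}$ gives
$$\operatorname{Dim}(\mathcal H\cap\mathcal H')+\operatorname{Dim}\overline{\mathcal H+\mathcal H'}=\operatorname{Dim}\mathcal H+\operatorname{Dim}\mathcal H'.\tag{6.1}$$

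### 6.1 Proof of Result 3.1

We have $\operatorname{Dim}\mathcal P=\int\dim U$ and $\operatorname{Dim}\mathcal L=\mathbb E\dim L_0$.

If $U$ is changed to $U'$ on a set of measure $\delta$, each side of the claimed formula changes by at most $\delta\dim V$. For the left side, compare both families with $U\cap U'$ and use (D2). We may therefore assume that $[0,1)$ is divided into intervals $I_1,\dots,I_k$ of positive length, with $U=U_l$ on $I_l$.

**Step 1.** *If $\mathcal P\cap\mathcal L\ne0$ with positive probability, then some $W$ has $\int\dim(U\cap W)>0$ and $\chi(W)\ge0$.*

For $G\in\mathcal P$ and $z\in\mathbb C$ put
$$G^l(z)=\int_{I_l}\hat G(x)e^{-2\pi izx}\,dx\in U_l,\qquad \tilde G(z)=(G^1(z),\dots,G^k(z)).$$
Then $G_j=\sum_lG^l(j)$. Let $\mathcal K$ consist of those $G\in\mathcal P$ with $G_j\in L_j$ for all but finitely many $j$, and put
$$\mathcal W_j=\{\tilde G(j):G\in\mathcal K\}\subset U_1\times\dots\times U_k .$$
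This random subspace is measurable, being the increasing union over $N$ of the subspaces obtained by allowing exceptions only in $[-N,N]$. It does not change when finitely many $L_i$ are altered. By Kolmogorov's zero–one law and stationarity, almost surely all the $\mathcal W_j$ equal one deterministic space $\mathcal W$. The hypothesis gives $w=\dim\mathcal W\ge1$.

Suppose a linear functional $\sum_l\psi_l(y_l)$ vanishes on $\mathcal W$. For $G\in\mathcal K$, the sequences $j\mapsto\psi_l(G^l(j))$ sum to zero and have disjoint spectra, so each is zero. Thus each $\psi_l(y_l)$ vanishes on $\mathcal W$. It follows that $\mathcal W=W_1\times\dots\times W_k$ with $W_l\subset U_l$. Put
$$W=\sum_lW_l,\qquad \lambda=\sum_l|I_l|\dim W_l .$$
Then $0<\lambda\le\int\dim(U\cap W)$.

Fix a typical realisation. Choose $G_{(1)},\dots,G_{(w)}\in\mathcal K$ such that the vectors $\tilde G_{(r)}(0)$ form a basis of $\mathcal W$. Choose an orthonormal basis $v_1,\dots,v_w$ of $\mathcal W$ with each $v_q$ in a single factor $W_{l(q)}$. Writing $x_l$ for the midpoint of $I_l$, define
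$$\Delta(z)=\det\Big[e^{2\pi izx_{l(q)}}\big\langle\tilde G_{(r)}(z),v_q\big\rangle\Big]_{q,r\le w}.$$
This function is entire and $\Delta(0)\ne0$. Row $q$ is $O(e^{\pi|I_{l(q)}||\operatorname{Im}z|})$, so $|\Delta(z)|\le Ce^{\pi\lambda|\operatorname{Im}z|}$.

For all but finitely many integers $j$, every $\tilde G_{(r)}(j)$ lies in the kernel of the surjection
$$\mathcal W\to W/(W\cap L_j),\qquad (y_l)\mapsto\sum_ly_l .$$
At such $j$ the matrix has corank at least $\nu_j=\dim W-\dim(W\cap L_j)$. Hence $\Delta$ vanishes there to order at least $\nu_j$.

Let $n(t)$ count the zeros of $\Delta$ in $|z|\le t$ with multiplicity. The strong law gives $n(t)\ge(2\mathbb E\nu_0+o(1))t$. Jensen's formula gives
$$\int_0^R\frac{n(t)}t\,dt\le2\lambda R+O(1).$$
Hence $\mathbb E\nu_0\le\lambda$, which implies $\chi(W)\ge0$.

**Step 2.** *If $\chi(W)\le0$ for all $W$, then $\mathcal P\cap\mathcal L=0$ almost surely.*

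Replace $U$ by $0$ on the initial fraction $\delta$ of each $I_l$. This multiplies every $\int\dim(U\cap W)$ by $1-\delta$, so no $W$ satisfies the conclusion of Step 1. The modified intersection is therefore zero, and the original one has dimension at most $\delta\dim V$. Let $\delta\downarrow0$.

**Step 3.** We finish with the maximal subspace argument familiar from Harder & Narasimhan (1975). Let $W_*$ maximise $\chi$, and pass to the images of $U$ and $L_j$ in $V/W_*$.

For $W\supset W_*$, the image of $U$ meets $W/W_*$ in dimension $\dim(U\cap W)-\dim(U\cap W_*)$. The same holds for $L_j$. So the quotient system assigns to $W/W_*$ the value $\chi(W)-\chi(W_*)\le0$. By Step 2, every element of $\mathcal P\cap\mathcal L$ takes its values in $W_*$.

We may thus replace $V,U,L_j$ by $W_*,\,U\cap W_*,\,L_j\cap W_*$, and assume that $V$ maximises $\chi$. Now use the identity
$$\dim(U^\perp\cap W^\perp)=\dim V-\dim U-\dim W+\dim(U\cap W)$$
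and its analogue for $L_j$. They show that the system $(U^\perp,L_j^\perp)$ assigns to $W^\perp$ the value $\chi(W)-\chi(V)\le0$. By Step 2, $\mathcal P^\perp\cap\mathcal L^\perp=0$. So $\mathcal P+\mathcal L$ is dense, and (6.1) gives $\operatorname{Dim}(\mathcal P\cap\mathcal L)=\chi(V)$. ∎

### 6.2 Proof of Result 3.2

Take $V=\mathbb C^2$ and
$$U(x)=\{(y_1,y_2):y_k=0\text{ if }x\notin B_k\},\qquad \ell_a=\{y:\sigma_\epsilon y_1+s_ay_2=0\},\qquad L_j=\ell_{\eta_j}.$$
The lines $\ell_a$ are distinct. Define $O:\mathcal P\to\ell^2$ by $O(g,h)=\sigma_\epsilon g+Dh$. Then
$$\operatorname{Dim}\mathcal P=d_*,\qquad \ker O=\mathcal P\cap\mathcal L,\qquad \mathcal A(\eta)=(O\mathcal P)^\perp .$$

The functional defining $\ell_a$ is nonzero on $U(x)$ exactly when $x\in S_a$. So $\int\dim(U\cap\ell_a)=d_*-|S_a|$, and
$$\chi(0)=0,\qquad \chi(\mathbb C^2)=d_*-1,\qquad \chi(\ell_a)=d_*-d_a .$$
Any other line has $\chi\le\min\{0,d_*-1\}$. Result 3.1 gives
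$$\operatorname{Dim}\ker O=d_*-\min\{1,d\},\tag{6.2}$$
and (D2) proves part 1.

For the other two parts, mark each site with probability $\delta>0$, independently of everything else. By stationarity it is enough to treat $j=0$. Let $\mathbf e_0$ be the unit vector at that site. Note that $\min\{1,d\}=\min\{\alpha_a,\beta_a\}$.

**Part 2.** Let $J$ be the set of marked sites of $\Lambda_a$, and replace $L_j$ by $\mathbb C^2$ for $j\in J$. This leaves $\chi(0)$ and $\chi(\ell_a)$ unchanged, and increases every other value of $\chi$ by $\delta p_a$. Therefore
$$\operatorname{Dim}\ker(1_{J^c}O)=d_*-\min\{\alpha_a,\ \beta_a-\delta p_a\}.$$
If $a$ is rigid and $\delta$ is small, this equals (6.2).

By (D2), the spaces $\overline{O\mathcal P}$ and $\overline{1_{J^c}O\mathcal P}$ then have equal dimension. By (D2) again, $1_{J^c}$ is injective on $\overline{O\mathcal P}=\mathcal A(\eta)^\perp$. Hence
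$$0=P\big(0\in J,\ \mathbf e_0\perp\mathcal A(\eta)\big)=\delta\,P\big(\eta_0=a,\ \mathbf e_0\perp\mathcal A(\eta)\big).$$
This proves part 2.

**Part 3.** Let $a$ be free, and choose $a'\ne a$ with $d_{a'}$ smallest. Then $\beta_a=\min\{1,d_{a'}\}$ is smaller than $d_*$ and $d_a$. It is also smaller than $d_{a''}$ for any third group $a''$. Otherwise $d_{a'}=d_{a''}=\beta_a$, and $2\beta_a<d_*+1$ would contradict (2.2). So $\chi$ attains its maximum only at $\mathbb C^2$ or $\ell_{a'}$, and all its other values are bounded away from the maximum.

Now let $J$ be the set of marked sites of $\Lambda_{a'}$, and replace $L_j$ by $0$ for $j\in J$. This decreases $\chi(\mathbb C^2)$ and $\chi(\ell_{a'})$ by $\delta p_{a'}$ and changes no other value. For small $\delta$, the kernel of the restriction map
$$\ker O\longrightarrow\ell^2(J;\ell_{a'})$$
therefore has dimension $\operatorname{Dim}\ker O-\delta p_{a'}$. The target has dimension $\delta p_{a'}$, so the range is dense by (D1) and (D2).

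Consequently, almost surely on $\{0\in J\}$, there is $G\in\mathcal P$ with
$$G_j\in\ell_{\eta_j}\quad(j\ne0),\qquad 0\ne G_0\in\ell_{a'}.$$
The existence of such a $G$ depends only on $(\eta_j)_{j\ne0}$, which is independent of $\{0\in J\}$. It therefore has probability one. If $\eta_0=a$, then $OG$ is a nonzero multiple of $\mathbf e_0$. Thus $\mathbf e_0\in O\mathcal P$ almost surely on $\{\eta_0=a\}$.

This argument used only the sets $B_1,B_2$. For small $\gamma>0$, group $a$ remains free when they are replaced by $B_k^\gamma=\{f_k>\gamma\}$. So almost surely on $\{\eta_0=a\}$ there are $g,h\in\ell^2$, with spectra in $B_1^\gamma$ and $B_2^\gamma$, such that $\sigma_\epsilon g+Dh=\mathbf e_0$.

Let $u$ be real and finitely supported, with $u_0=1$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
1=\big|\langle\sigma_\epsilon u,g\rangle+\langle Du,h\rangle\big|^2
&\le\big(\|g\|^2+\|h\|^2\big)\Big(\sigma_\epsilon^2\int_{B_1^\gamma}|\hat u|^2+\int_{B_2^\gamma}|\widehat{Du}|^2\Big)\\
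&\le\frac{\|g\|^2+\|h\|^2}{\gamma}\,\operatorname{Var}\Big(\sum_ju_jX_j\,\Big|\,\eta\Big).
\end{aligned}$$
Given $\eta$, the sequence $X$ is Gaussian. So the infimum of the last variance over $u$ is the conditional variance in part 3, and it is positive. ∎

### 6.3 Proof of Result 3.3

**Matrix preliminaries.** Let $N(A,t)$ count the singular values of $A$ exceeding $t$. Call a sequence of random $n\times n$ matrices $A_n$

- *negligible* if $\mathbb EN(A_n,t)=o(n)$ for every $t>0$;
- *tight* if $\limsup_n n^{-1}\mathbb EN(A_n,t)\to0$ as $t\to\infty$.

Both $N(A+B,s+t)$ and $N(AB,st)$ are at most $N(A,s)+N(B,t)$. So sums of negligible sequences are negligible, as are products of a negligible and a tight sequence. A negligible sequence with uniformly bounded operator norms has expected trace norm $o(n)$.

For an operator $A$ on $\ell^2$, let $A_n$ be its compression to $\{1,\dots,n\}$. If $A$ and $B$ are equivariant and uniformly bounded, then
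$$\mathbb E\|(AB)_n-A_nB_n\|_{HS}^2\le C\sum_k\min(|k|,n)\,\mathbb E|B_{k0}|^2=o(n).\tag{6.3}$$
In particular $(AB)_n-A_nB_n$ is negligible.

Let $T(F)$ be the Toeplitz matrix with quadratic form $\int|\hat u|^2dF$. If $F$ is singular, then $T(F)_n$ is negligible. To see this, take the orthonormal basis of exponentials with frequencies $x+k/n$, $0\le k<n$. In this basis the diagonal entries of $T(F)_n$ are the Fejér means $(K_n*F)(x+k/n)$. Concavity and integration over $x$ give
$$\frac1n\operatorname{tr}\min\{T(F)_n,1\}\le\int_0^1\min\{K_n*F,1\}\,dx .$$
The right side tends to zero, because the Fejér means of a singular measure tend to zero almost everywhere (Zygmund 1959, Chapter III).

Put $\tilde X=(X_1,\dots,X_n)+n^{-1/2}\xi$, where $\xi$ is an independent standard normal vector. Let $\Omega_n$ be the covariance of $\tilde X$ given $\eta$. It is positive definite. For $\kappa>0$ define
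$$C^\kappa=\sigma_\epsilon^2\,T(f_1\wedge\kappa)+D\,T(f_2\wedge\kappa)\,D .$$
This operator is equivariant and uniformly bounded, and its kernel is $\mathcal A(\eta)$. We can write
$$\Omega_n=C_n^\kappa+E_n^\kappa+Q_n,\tag{6.4}$$
with all three terms positive semidefinite. The term $E_n^\kappa$ comes from $(f_k-\kappa)_+$, so $\operatorname{tr}E_n^\kappa\le\varepsilon_\kappa n$ for constants $\varepsilon_\kappa$ that tend to $0$ as $\kappa\to\infty$. The term $Q_n$ collects the singular parts and $n^{-1}I$, and is negligible. Primes will denote the same objects built from $\eta'$.

**An entropy inequality.** Let $g_1,\dots,g_n$ be the singular values of $\Gamma_n=(\Omega_n')^{1/2}\Omega_n^{-1/2}$. We claim that
$$\mathbb E\sum_{i=1}^n\log\frac{1+g_i^2}{2g_i}\le2H_n .\tag{6.5}$$
The proof uses the affinity argument of Barron & Cover (1991).

Let $Y,Y'$ be the restrictions of $\eta,\eta'$ to $\{1,\dots,n\}$, and put $\pi(y'\mid y)=P(Y'=y'\mid Y=y)$. Let $\varphi_y$ be the density of $\tilde X$ given $Y=y$, and put $\operatorname{Aff}(y,y')=\int\sqrt{\varphi_y\varphi_{y'}}$. Bounding one term by the whole sum gives
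$$\mathbb E\left[\frac{\pi(Y'\mid Y)}{\operatorname{Aff}(Y,Y')}\sqrt{\frac{\varphi_{Y'}(\tilde X)}{\varphi_Y(\tilde X)}}\right]
\le\mathbb E\sum_{y'}\frac{\pi(y'\mid Y)}{\operatorname{Aff}(Y,y')}\sqrt{\frac{\varphi_{y'}(\tilde X)}{\varphi_Y(\tilde X)}}=1 .$$

Take logarithms and apply Jensen's inequality. The two log-density terms cancel, because $(Y,\tilde X)$ and $(Y',\tilde X)$ have the same law. This leaves $-\mathbb E\log\operatorname{Aff}(Y,Y')\le H_n$. For centred normal densities, simultaneous diagonalisation gives $\operatorname{Aff}(Y,Y')^2=\prod_i 2g_i/(1+g_i^2)$. This proves (6.5).

**Part 1.** The summands in (6.5) are nonnegative and tend to infinity with $g_i$. Since $H_n\le n\log m$, the sequence $\Gamma_n$ is tight.

Let $\Pi$ be the projection onto $\mathcal A(\eta)$. Since $C^\kappa\Pi=0$, (6.3) shows that $C_n^\kappa\Pi_n$ is negligible. Also $N(E_n^\kappa\Pi_n,t)\le\varepsilon_\kappa n/t$. As $\kappa$ is arbitrary, (6.4) shows that $\Omega_n\Pi_n$ is negligible. So, in turn, are
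$$\Pi_n\Omega_n\Pi_n,\qquad \Omega_n^{1/2}\Pi_n,\qquad (\Omega'_n)^{1/2}\Pi_n=\Gamma_n\Omega_n^{1/2}\Pi_n .$$

Fix $\kappa>0$. We have $0\preceq\Pi_nC_n'^{\kappa}\Pi_n\preceq\Pi_n\Omega_n'\Pi_n$. By (6.3), the bounded sequence $(\Pi C'^{\kappa}\Pi)_n$ is therefore negligible, and its expected trace is $o(n)$. By stationarity that expected trace equals $n\,\mathbb E(\Pi C'^{\kappa}\Pi)_{00}$.

The positive operator $\Pi C'^{\kappa}\Pi$ thus has zero diagonal almost surely, so it vanishes. This means $\mathcal A(\eta)\subset\mathcal A(\eta')$. Symmetry gives equality.

**Part 2.** The summands in (6.5) are bounded away from zero when $g_i$ is bounded away from $1$. So if $H_n=o(n)$, then $\Gamma_n^*\Gamma_n-I$ is negligible. The sequence $\Omega_n^{1/2}$ is tight, because $\operatorname{tr}\Omega_n=O(n)$. Hence
$$\Omega_n'-\Omega_n=\Omega_n^{1/2}(\Gamma_n^*\Gamma_n-I)\Omega_n^{1/2}$$
is negligible.

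By (6.4), the matrix $A_n=C_n'^{\kappa}-C_n^\kappa$ is the sum of a negligible matrix $M_n$ and a matrix of trace norm at most $2\varepsilon_\kappa n$. The singular value inequality for sums gives, for every $t>0$,
$$\|A_n\|_1\le\|A_n\|\,N(M_n,t)+nt+2\varepsilon_\kappa n .$$
For fixed $\kappa$ the norms $\|A_n\|$ are uniformly bounded, so $\limsup_n n^{-1}\mathbb E\|A_n\|_1\le2\varepsilon_\kappa$.

The trace norm dominates the sum of the absolute diagonal entries. Therefore
$$\mathbb E\big|s_{\eta_0'}^2-s_{\eta_0}^2\big|\int_0^1(f_2\wedge\kappa)\,dx\le2\varepsilon_\kappa .$$
Let $\kappa\to\infty$. Since $\int f_2>0$ and the scales are distinct and nonnegative, $\eta_0'=\eta_0$ almost surely. Stationarity gives the same at every site. ∎

### 6.4 Proof of Result 4.1

**Positivity.** The $\sigma$-field $\mathcal F=\sigma(\eta_j,X_j:j\ne0)$ is independent of $\eta_0$. Given $\mathcal F$ and $\eta_0=a$, the variable $X_0$ has a normal law $\mu_a$, possibly degenerate. With $\mu=\sum_ap_a\mu_a$, Bayes' formula reads
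$$P(\eta_0=a\mid\mathcal F,X_0)=p_a\frac{d\mu_a}{d\mu}(X_0).$$

If $a$ is free, Result 3.2(3) shows that $\mu_a$ is equivalent to Lebesgue measure. The derivative above is then positive Lebesgue almost everywhere. Hence, almost surely on the event that $\eta_0$ is a free group, every free group has positive probability given $(\mathcal F,X_0)$.

The same holds given $X$ alone, because $P(\eta_0=a\mid\mathcal F,X_0)$ vanishes almost surely on the event $\{P(\eta_0=a\mid X)=0\}$. Stationarity extends the conclusion to all sites.

**Part 1.** If $d>1$, then $\alpha_a>1=\beta_a$ for every $a$. All groups are free, and the positivity argument applies.

**Part 2.** Suppose $d=d_a<1$. By (2.2), $d_{a'}>d_*\ge d_a$ for all $a'\ne a$. So $a$ is unique and rigid.

Any $u$ supported on $\Lambda_a$ with $\hat u=0$ on $S_a$ is a check. By (6.1), these vectors form a space of dimension at least $p_a-|S_a|=1-d$. By Result 3.2(1) and (D1), they are all the checks. Together with Result 3.2(2), this gives
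$$\Lambda_a=\{j:\ u_j\ne0\text{ for some }u\in\mathcal A(\eta)\}\quad\text{almost surely.}$$
By Result 3.3(1), $\eta$ and $\eta'$ have the same set $\Lambda_a$, so it is recoverable.

If also $d_a<d_*$, then $\beta_{a'}\le d_a<d_*=\alpha_{a'}$ for each $a'\ne a$. These groups are free, and the positivity argument applies to them.

**Part 3.** Here $\alpha_a=d_*<\beta_a$ for every $a$, so all groups are rigid. Thus almost every $\eta$ has a check $u$ with $u_0\ne0$.

Fix such $\eta$ and $u$. Let $\zeta,\zeta'$ be two labellings that agree at all negative sites and satisfy $\mathcal A(\zeta)=\mathcal A(\zeta')=\mathcal A(\eta)$. The sequence
$$v_j=(s_{\zeta_j}-s_{\zeta'_j})u_j$$
vanishes for $j<0$, so $\hat v$ belongs to the Hardy space $H^2$. Also $\hat v=0$ on $B_2$, because $u$ is a check for both labellings. A nonzero $H^2$ function cannot vanish on a set of positive measure (Rudin 1987, Theorem 17.18). Hence $v=0$, and $\zeta_0=\zeta_0'$.

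By Result 3.3(1), this applies to two conditionally independent copies of $\eta'$ given $\eta$ and $(\eta'_j)_{j<0}$. So $\eta_0'$ is almost surely determined by those variables. Martingale convergence gives
$$h_r:=H(\eta_0'\mid\eta'_{-r},\dots,\eta'_{-1},\ \eta_{-r},\dots,\eta_r)\longrightarrow0 .$$
The chain rule and stationarity give $H_n\le nh_r+2r\log m$ for every $r$. Thus $H_n=o(n)$, and Result 3.3(2) yields $\eta'=\eta$. ∎

### 6.5 Proof of Result 4.2

First take $f_2\equiv1$. Given $\epsilon$, the pairs $(\eta_j,X_j)$ are independent, and $X_j$ has a nondegenerate normal law under either label. So no label is recoverable, even if $\epsilon$ is revealed.

For the other example, divide $[0,1)$ into sets $A_1,A_2,\dots$ of positive measure, each symmetric under $x\mapsto1-x$ up to a null set. Define spectral densities by
$$f^{(1)}=\frac{1_{A_1}}{|A_1|},\qquad f^{(k+1)}=(1-t_k)f^{(k)}+t_k\frac{1_{A_{k+1}}}{|A_{k+1}|},$$
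with $t_k$ chosen inductively as follows.

Under $f_2=f^{(k)}$ we have $d<1$. By Corollary 4.1.1, some rule using finitely many observations estimates $\eta_0$ with error probability below $1/k$. Given the labels, these observations have a nondegenerate normal law, which is continuous in total variation as a function of $f_2\in L^1$. So there is $r_k\in(0,1)$ such that the same rule has error probability below $2/k$ whenever $\|f_2-f^{(k)}\|_1\le r_k$. Put
$$t_k=2^{-k-1}\min_{i\le k}r_i .$$

Since $\|f^{(k+1)}-f^{(k)}\|_1=2t_k$, the densities converge in $L^1$ to a spectral density $f$ with $\|f-f^{(k)}\|_1\le r_k$ for all $k$. It is positive almost everywhere, because $\prod_k(1-t_k)>0$. Under $f_2=f$ we have $R_\infty<2/k$ for every $k$. Hence $\eta$ is recoverable. ∎
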